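# A Short Proof of Individual Calibration for Randomized Forecasters

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression forecaster is individually calibrated if its predicted quantiles are correct at each input. Zhao, Ma and Ermon (2020) showed that a randomized forecaster can be certified to have this property approximately, by checking that its predicted CDF, evaluated at the label, is usually close to its random seed. We prove their theorem, with the same constant, in two displayed lines starting from the definitions. The proof needs no quantile formula, rearrangement, or reverse Markov inequality. We also give a second elementary argument, based on a union bound, which yields the optimal constant and a better guarantee for adversarially chosen groups.

## 1. Introduction

A lender who relies on a predicted median expects the outcome to fall below it half of the time. If this holds only on average over customers, the forecast can still be consistently wrong about some of them. Individual calibration excludes this by imposing the requirement at each input.

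However, an input is rarely observed twice, so the requirement cannot be tested directly. Zhao, Ma and Ermon (2020) get around this by giving the forecaster a uniform random seed $r$ and asking it to place the label at its $r$-th quantile. Success at this task can be measured on held-out data. Their main theorem (their Theorem 1) converts it into a guarantee for individual inputs.

The original proof works through the variables one at a time. It analyzes the forecast as a function of the seed with the input and label fixed, then averages over labels, and finally adds up failure probabilities over the miscalibrated inputs. We fix a *threshold* instead. The calibration error at a threshold is the expected difference of two indicators, however the forecast depends on the seed or the label. A single expectation over the miscalibrated inputs then gives the theorem.

Section 3 states the result, and Appendix A.1 contains the entire proof. Sections 4 and 5 give sharper bounds and are not needed for it.

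## 2. Preliminary: Seeds and Calibration

### 2.1 Problem Setup

We use the setting of Zhao et al. (2020). The input $\mathbf X$ takes values in $\mathcal X$. For each $x\in\mathcal X$, the label $\mathbf Y$ has a conditional distribution on an interval $\mathcal Y\subset\mathbb R$. The seed $\mathbf R$ is uniform on $[0,1]$ and independent of $(\mathbf X,\mathbf Y)$. All maps and sets are assumed measurable.

A **randomized forecaster** $\bar h$ assigns a continuous CDF $\bar h[x,r]$ on $\mathcal Y$ to each input and seed. We do not assume monotonicity in $r$. The quantile level at which the label lands is

$$\mathbf Z=\bar h[\mathbf X,\mathbf R](\mathbf Y)\in[0,1].$$

We write $\Pr_x$ and $\mathbb E_x$ when the input is fixed at $x$ and both the label and the seed are random. Under $\Pr_x$ the seed is still uniform. Indicators are denoted by $\mathbb I$.

### 2.2 Individual Calibration

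Let $\mathbb F_x(t)=\Pr_x[\mathbf Z\le t]$. The calibration error at $x$ is the Wasserstein-1 distance from this CDF to the uniform CDF, which Zhao et al. define as

$$\mathrm{err}(x)=\int_0^1|\mathbb F_x(t)-t|\,dt .$$

**Definition 1.** The forecaster is $(\epsilon,\delta)$-*probably approximately individually calibrated* (PAIC) if $\Pr[\mathrm{err}(\mathbf X)>\epsilon]\le\delta$.

**Definition 2.** The forecaster is $(\epsilon,\delta)$-*monotonically PAIC* (mPAIC) if $\Pr[|\mathbf Z-\mathbf R|\ge\epsilon]\le\delta$.

Since $|\mathbf Z-\mathbf R|\le1$, the tolerance in Definition 2 is always taken in $[0,1]$.

### 2.3 Group Calibration

For a set $\mathcal S\subset\mathcal X$ of positive probability, let $\mathbb F_{\mathcal S}(t)=\Pr[\mathbf Z\le t\mid\mathbf X\in\mathcal S]$.

**Definition 3.** The forecaster is $(\epsilon,\delta)$-*adversarial group calibrated* if $\int_0^1|\mathbb F_{\mathcal S}(t)-t|\,dt\le\epsilon$ whenever $\Pr[\mathbf X\in\mathcal S]\ge\delta$.

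For $p\ge1$, the $\mathcal W_p$ versions of Definitions 1 and 3 use the $L^p[0,1]$ norm in place of the $L^1$ norm. We take $p=1$ unless stated otherwise.

## 3. Individual Calibration from a Single Expectation

Two observations drive the proof. First, a threshold $t$ can tell $\mathbf Z$ apart from the uniform variable $\mathbf R$ only if it lies between them. So an input with error above $\epsilon'$ has an average gap $|\mathbf Z-\mathbf R|$ above $\epsilon'$.

Second, mPAIC limits the total amount by which the gap can exceed $\epsilon$. The excess is at most $1-\epsilon$ and is positive with probability at most $\delta$, so the total is at most $(1-\epsilon)\delta$. Miscalibrated inputs use up at least $\epsilon'-\epsilon$ of this total per unit of probability.

**Theorem 1** (Zhao et al., 2020, Theorem 1)**.** *For all $\epsilon'>\epsilon$, every $(\epsilon,\delta)$-mPAIC forecaster is $\big(\epsilon',\ \delta(1-\epsilon)/(\epsilon'-\epsilon)\big)$-PAIC.*

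The proof is Eq. (1) and Eq. (2) in Appendix A.1.

**Comparison with the original proof.** The table lists the steps of the original argument and what replaces them.

| Step in Zhao et al. (2020) | Here |
|---|---|
| Fix the label and apply the quantile formula for the Wasserstein distance to a monotone forecaster | Not needed |
| Extend to non-monotone forecasters (a rearrangement inequality, stated without proof) | Not needed |
| Average over labels by Jensen's inequality | Triangle inequality for indicators, Eq. (1) |
| Prove a reverse Markov inequality at each miscalibrated input | Not needed |
| Recombine by total probability, take the contrapositive, and change parameters | One expectation, Eq. (2) |

Both proofs pass through the inequality $\mathrm{err}(x)\le\mathbb E_x|\mathbf Z-\mathbf R|$. Here it is derived directly from the definition of $\mathrm{err}$, and the only outside result used is the Fubini–Tonelli theorem.

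**The exact case.** The proof needs only $\Pr[|\mathbf Z-\mathbf R|>\epsilon]\le\delta$. It therefore covers $\mathbf Z=\mathbf R$ with $\epsilon=\delta=0$, a case that the non-strict inequality in Definition 2 formally excludes.

## 4. The Optimal Constant

### 4.1 A Second Proof by a Union Bound

We can also avoid the average gap altogether. Moving a uniform variable by at most $\epsilon$ changes its CDF by at most $\epsilon$. Altering it on an event of probability $q$ costs at most another $q$. In addition, a CDF cannot stay far from the diagonal everywhere. To quantify this, let

$$\psi(k)=\int_0^k\max(1-u,0)\,du ,$$

so that $\psi(k)=k-k^2/2$ for $0\le k\le 1$ and $\psi(k)=1/2$ for $k\ge1$.

**Lemma 1.** *Let $\mathbf Z,\mathbf R$ be any $[0,1]$-valued random variables with $\mathbf R$ uniform. Let $\mathbb F$ be the CDF of $\mathbf Z$, let $\epsilon\ge0$, and put $q=\Pr[|\mathbf Z-\mathbf R|>\epsilon]$. Then:*

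*(a) $|\mathbb F(t)-t|\le\epsilon+q$ for all $t\in[0,1]$.*

*(b) For each $u\in[0,1]$, we have $|\mathbb F(t)-t|\le u$ on some subinterval of $[0,1]$ of length $u$.*

*(c) $\int_0^1|\mathbb F(t)-t|\,dt\le\psi(\epsilon+q)$.*

The proof is in Appendix A.2. Parts (a) and (b) already give Theorem 1 again. Put $q(x)=\Pr_x[|\mathbf Z-\mathbf R|>\epsilon]$, so that $\mathbb E[q(\mathbf X)]\le\delta$. The integrand of $\mathrm{err}(x)$ is at most $\epsilon$ on an interval of length $\epsilon$, and at most $\epsilon+q(x)$ elsewhere. Hence $\mathrm{err}(x)\le\epsilon+(1-\epsilon)q(x)$, and Markov's inequality for $(1-\epsilon)q(\mathbf X)$ finishes the proof.

### 4.2 The Exact Trade-off

Using part (c) instead gives the best possible statement.

**Theorem 2.** *Let $0<\epsilon<\kappa<1$. Every $(\epsilon,\delta)$-mPAIC forecaster is*

$$\Big(\kappa-\frac{\kappa^2}{2},\ \min\Big\{1,\frac{\delta}{\kappa-\epsilon}\Big\}\Big)\text{-PAIC}.$$

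*For each choice of $\epsilon,\kappa,\delta$, no smaller second parameter is valid for all forecasters and data distributions.*

The proof is in Appendix A.2. To compare with Theorem 1, take $\epsilon<\epsilon'<1/2$ and $\kappa=1-\sqrt{1-2\epsilon'}$, so that $\epsilon'=\kappa-\kappa^2/2$. Then

$$(1-\epsilon)(\kappa-\epsilon)-(\epsilon'-\epsilon)=\tfrac12\big[(\kappa-\epsilon)^2+\epsilon^2\big]>0,$$

so the coefficient of $\delta$ is strictly smaller in Theorem 2. For example, $\epsilon=0.1$ and $\epsilon'=0.18$ give $10\delta$ in place of $11.25\delta$. For $\epsilon'\ge1/2$ the failure probability is zero, because $\psi\le1/2$.

## 5. Application: Fairness

Individual calibration is useful for fairness because it protects groups that were not named in advance. Part 1 below is Theorem 2 of Zhao et al. (2020), included for completeness. Part 2 goes directly from mPAIC to groups.

**Theorem 3.** *Let $0<\delta'\le1$.*

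1. *A forecaster that is $(\epsilon,\delta)$-PAIC for $\mathcal W_p$ is $(\epsilon+\delta/\delta',\ \delta')$-adversarial group calibrated for $\mathcal W_p$.*
2. *An $(\epsilon,\delta)$-mPAIC forecaster is $(\psi(\epsilon+\delta/\delta'),\ \delta')$-adversarial group calibrated.*

The proof is in Appendix A.3. Combining Theorem 1 with part 1 and optimizing over $\epsilon'$ gives a group error of $\epsilon+2\sqrt{(1-\epsilon)\delta/\delta'}$. Part 2 gives at most $\epsilon+\delta/\delta'$, which removes the square root.

## 6. Related Work

**Individual Calibration.** The definitions, Theorem 1, and the idea of comparing $\mathbf Z$ with the seed are due to Zhao et al. (2020). They build on average calibration for regression (Gneiting et al., 2007; Kuleshov et al., 2018). Chung et al. (2021) and Liu et al. (2023) pursue individual calibration by estimating conditional quantiles. We know of no earlier proof of Theorem 1 other than the original.

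**Probability Metrics.** The indicator computation in Eq. (1) is the classical proof of the easy half of the formula for the transport distance on the line; see Vallender (1974). Splitting a bounded gap at level $\epsilon$ appears in the proof of Theorem 2 of Gibbs and Su (2002), as well as in Zhao et al. Our first proof is a more direct use of these standard tools.

Lemma 1(a) is a form of the standard comparison between the Kolmogorov and Lévy metrics (Gibbs and Su, 2002, Section 3). On $[0,1]$, the Wasserstein-1 distance is at most the Kolmogorov distance (see, e.g., Pagès and Panloup, 2026, Proposition 2.4). That bound alone would lose the factor $1-\epsilon$ in Theorem 1, which Lemma 1(b) recovers.

**Lorenz Curves.** For convex $\mathbb F$, the area bound behind Lemma 1(c) corresponds to the classical inequality $G\le P(2-P)$ between the Gini and Pietra indices. We claim no priority for the area bound itself.

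## 7. Conclusion and Future Work

The passage from mPAIC to PAIC needs only that the seed is uniform at every input and that the gap $|\mathbf Z-\mathbf R|$ is at most one. Using the monotonicity of CDFs as well gives the optimal constant. Our extremal forecaster is not monotone in its seed, and we have not determined the best constant under that additional restriction.

## References

Chung, Y., Neiswanger, W., Char, I., and Schneider, J. Beyond pinball loss: Quantile methods for calibrated uncertainty quantification. In *NeurIPS*, 2021.

Gibbs, A. L. and Su, F. E. On choosing and bounding probability metrics. *International Statistical Review*, 70(3):419–435, 2002.

Gneiting, T., Balabdaoui, F., and Raftery, A. E. Probabilistic forecasts, calibration and sharpness. *Journal of the Royal Statistical Society, Series B*, 69(2):243–268, 2007.

Kuleshov, V., Fenner, N., and Ermon, S. Accurate uncertainties for deep learning using calibrated regression. In *ICML*, 2018.

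Liu, S., Cai, Z., and Li, X. Distribution-free model-agnostic regression calibration via nonparametric methods. arXiv:2305.12283, 2023.

Pagès, G. and Panloup, F. Kolmogorov-Smirnov distance and discrepancies versus Wasserstein distances. arXiv:2605.03528, 2026.

Vallender, S. S. Calculation of the Wasserstein distance between probability distributions on the line. *Theory of Probability and Its Applications*, 18(4):784–786, 1974.

Zhao, S., Ma, T., and Ermon, S. Individual calibration with randomized forecasting. In *ICML*, 2020. arXiv:2006.10288.

## Appendix A. Proofs

### A.1 Proofs for Section 3

**Theorem 1.** *For all $\epsilon'>\epsilon$, every $(\epsilon,\delta)$-mPAIC forecaster is $\big(\epsilon',\ \delta(1-\epsilon)/(\epsilon'-\epsilon)\big)$-PAIC.*

*Proof.* We have $t=\Pr_x[\mathbf R\le t]$ for $t\in[0,1]$. The indicators $\mathbb I(\mathbf Z\le t)$ and $\mathbb I(\mathbf R\le t)$ differ on an interval of $t$ of length $|\mathbf Z-\mathbf R|$. Moving the absolute value inside the expectation and integrating over $t$ first gives

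$$\mathrm{err}(x)=\int_0^1\Big|\mathbb E_x\big[\mathbb I(\mathbf Z\le t)-\mathbb I(\mathbf R\le t)\big]\Big|\,dt\ \le\ \mathbb E_x|\mathbf Z-\mathbf R|. \tag{1}$$

Let $B$ be the event $\{\mathrm{err}(\mathbf X)>\epsilon'\}$. Then

$$(\epsilon'-\epsilon)\Pr[B]\ \le\ \mathbb E\big[\mathbb I(B)\,(|\mathbf Z-\mathbf R|-\epsilon)\big]\ \le\ (1-\epsilon)\,\delta. \tag{2}$$

The left inequality holds because $B$ depends only on the input, and Eq. (1) gives $\mathbb E_x|\mathbf Z-\mathbf R|>\epsilon'$ whenever $\mathrm{err}(x)>\epsilon'$. The right inequality holds because the integrand is at most $1-\epsilon$ and, by mPAIC, is positive with probability at most $\delta$. Divide by $\epsilon'-\epsilon$. ∎

### A.2 Proofs for Section 4

*Proof of Lemma 1.* (a) Outside an event of probability $q$, the inequality $\mathbf Z\le t$ implies $\mathbf R\le t+\epsilon$, and $\mathbf R\le t-\epsilon$ implies $\mathbf Z\le t$. Hence $\mathbb F(t)\le t+\epsilon+q$ and $t-\epsilon\le\mathbb F(t)+q$.

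(b) Let $A=\{0\}\cup\{t\in[0,1]:\mathbb F(t)>t+u\}$ and $s=\sup A$. Every $a\in A$ satisfies $a\le1-u$ and $a\le\mathbb F(a)\le\mathbb F(s)$. So $s\le1-u$ and $s\le\mathbb F(s)$. A point $t\in(s,s+u]$ lies outside $A$, and therefore

$$t-u\le s\le\mathbb F(t)\le t+u .$$

(c) Let $m(u)$ be the Lebesgue measure of $\{t\in[0,1]:|\mathbb F(t)-t|>u\}$. By (a), $m(u)=0$ for $u\ge\epsilon+q$. By (b) and $|\mathbb F(t)-t|\le1$, we have $m(u)\le\max(1-u,0)$. Hence

$$\int_0^1|\mathbb F(t)-t|\,dt=\int_0^{\epsilon+q} m(u)\,du\le\psi(\epsilon+q). \qquad ∎$$

*Proof of Theorem 2.* Let $q(x)=\Pr_x[|\mathbf Z-\mathbf R|>\epsilon]$. If $q(x)\le\kappa-\epsilon$, then Lemma 1(c) gives $\mathrm{err}(x)\le\psi(\kappa)=\kappa-\kappa^2/2$. Since $\mathbb E[q(\mathbf X)]\le\delta$, Markov's inequality shows that the remaining inputs have probability at most $\delta/(\kappa-\epsilon)$.

For optimality, fix $b\in(\kappa-\epsilon,\,1-\epsilon)$. Choose $\eta\in(0,\epsilon)$ so that $k=\eta+b$ exceeds $\kappa$, and note that $k<1$. Let $\mathcal X=\{0,1\}$ with $\Pr[\mathbf X=1]=\min\{1,\delta/b\}$. Let $\mathcal Y=[0,1]$, with the label always equal to $1/2$.

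For $z\in[0,1]$, let $G_z$ be the piecewise linear CDF through $(0,0)$, $(1/2,z)$ and $(1,1)$. Define

$$\bar h[0,r]=G_r,\qquad 
\bar h[1,r]=\begin{cases}G_1,& r<b,\\ G_{\min(r+\eta,\,1)},& r\ge b.\end{cases}$$

The event $|\mathbf Z-\mathbf R|\ge\epsilon$ requires both $\mathbf X=1$ and $\mathbf R<b$, so $\bar h$ is $(\epsilon,\delta)$-mPAIC. For $t<1$ we have $\mathbb F_1(t)=\Pr[b\le\mathbf R\le t-\eta]=\max(t-k,0)$. Therefore

$$\mathrm{err}(1)=\int_0^1\min(t,k)\,dt=\psi(k)>\psi(\kappa).$$

It follows that $\Pr[\mathrm{err}(\mathbf X)>\psi(\kappa)]\ge\min\{1,\delta/b\}$. Letting $b\downarrow\kappa-\epsilon$ proves optimality. ∎

### A.3 Proofs for Section 5

*Proof of Theorem 3.* Fix $\mathcal S$ with $\Pr[\mathbf X\in\mathcal S]\ge\delta'$.

For part 1 we follow the averaging argument of Zhao et al. Write $\mathbb F_{\mathbf U}(t)=t$ and $e(x)=\|\mathbb F_x-\mathbb F_{\mathbf U}\|_p$, so that $e(x)\le1$. Since $\mathbb F_{\mathcal S}$ is the average of $\mathbb F_x$ given $\mathbf X\in\mathcal S$, Minkowski's integral inequality gives

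$$\|\mathbb F_{\mathcal S}-\mathbb F_{\mathbf U}\|_p\le\mathbb E[e(\mathbf X)\mid\mathbf X\in\mathcal S]\le\epsilon+\Pr[e(\mathbf X)>\epsilon\mid\mathbf X\in\mathcal S]\le\epsilon+\delta/\delta' .$$

For part 2, condition on $\mathbf X\in\mathcal S$. The seed remains uniform, and the event $|\mathbf Z-\mathbf R|>\epsilon$ has conditional probability at most $\delta/\delta'$. Since $\psi$ is non-decreasing, Lemma 1(c) gives the claim. ∎
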